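# Consistent Graph Partitioning and Spectral Clustering with Near-Optimal Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph partitioning and spectral clustering are standard ways of finding groups in a network. When edges keep arriving, recomputing the groups can relabel a constant fraction of the vertices again and again. We show that this can be avoided at almost no loss in quality. Any offline $\alpha$-approximation algorithm for a constrained minimum cut problem can be turned into an online algorithm with expected approximation ratio $(1+\varepsilon)\alpha$ at every step. The online algorithm changes only $n\cdot\mathrm{poly}(\log(nm),1/\varepsilon)$ labels over $m$ edge insertions, and its output is always within $\varepsilon n$ labels of a feasible partition. For the sparsest cut problem, no constraint has to be relaxed. The same method maintains a $(1+\varepsilon)$-approximate, nearly orthonormal spectral embedding in which an average vertex is repositioned only polylogarithmically many times. No eigengap or cluster structure is assumed. We also prove that no deterministic algorithm achieves these guarantees for minimum bisection.

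## 1 INTRODUCTION

Graph partitioning asks for a division of the vertices into large groups with few edges between them. Minimum bisection, sparsest cut and RatioCut are common formulations, and spectral clustering is their best-known relaxation (Von Luxburg, 2007).

Networks usually grow, and a partition that is in use should not be rewritten after every new edge. Hara and Yoshida (2026) raised this issue for spectral clustering. They studied the squared movement of the embedding and the distribution of the cluster centroids. Neither quantity controls how many vertices change clusters, or how good the resulting cut is. These two are hard to control together. New edges may cross the current cut and no longer leave it near-optimal, while the optimal value stays the same. Hence recomputing only when necessary can still cause very many recomputations.

We show that near-optimal quality and few label changes are compatible on every graph. For example, we maintain a nearly balanced bipartition whose expected cut is within a factor $1+\varepsilon$ of the minimum bisection, with $O(\varepsilon^{-2}\log^7(nm/\varepsilon))$ label changes per vertex on average over the whole stream. This follows from a general reduction from online to offline algorithms (Theorem 3.3), which also covers spectral embeddings and RatioCut (Theorems 4.1 and 4.2). The main tool is a regularizer on metrics. As long as the regularized optimum grows only a little, an old solution can be adapted to the new graph by modifying a few vertices.

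**Related work** Consistency has been studied for metric $k$-clustering (Lattanzi and Vassilvitskii, 2017; Fichtenberger et al., 2021) and for low-rank approximation (Woodruff and Zhou, 2026). For spectral clustering, the guarantees of Peng and Yoshida (2020) and Laenen and Sun (2024) rely on a gap in the spectrum. For near-optimal balanced cuts in arbitrary graphs, the best bound we can derive from published results is $\tilde O(n^2/\varepsilon^2)$ label changes. It comes from recomputing whenever an online sparsifier changes (Cohen et al., 2016).

The closest model is online balanced partitioning (Avin et al., 2020), which minimizes the sum of cut requests and vertex moves. Polylogarithmic competitive ratios have been published for streams that admit a partition cutting no edge (Henzinger et al., 2021) and for streams supported on a cycle (Räcke et al., 2023; Basiak et al., 2026). The ratio in that model is necessarily $\Omega(\log n)$ (Henzinger et al., 2021) and it multiplies the cut term, so a guarantee of that form does not give near-optimal cuts.

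We borrow the random sets of Bourgain (1985), the random retraction of Calinescu et al. (2005), its use for Lipschitz extension (Lee and Naor, 2005), the decomposition idea of Carr and Vempala (2002), and rebuilding at geometric scales (Bentley and Saxe, 1980). Regularization is a familiar way of stabilizing online solutions (Buchbinder et al., 2014). To our knowledge, the regularizer below and its use for repairing solutions are new.

**Notations** Let $V$ be a set of $n\ge2$ vertices, and let $m$ be a known bound on the number of insertions. Parallel edges are allowed, and a graph is identified with its vector of multiplicities in $\mathbb R^{\binom V2}$. Inequalities between vectors are coordinatewise.

Fix $p\in\{1,2\}$ and a finite-dimensional normed space $X$. A *solution* is a map $\sigma:V\to X$, and we write $\rho_\sigma(u,v)=\|\sigma(u)-\sigma(v)\|^p$. Its *cost* on a graph $G$ is $\langle G,\rho_\sigma\rangle$. For $0<\varepsilon\le1/10$, we set
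$$N=\lceil nm/\varepsilon\rceil,\quad \ell=\lceil\log_2n\rceil,\quad \xi=N^{-5},\quad \theta=\frac1{10\ln N},\quad \tau=\frac1{200\ell}.$$
We write $H_n$ for the $n$-th harmonic number.

Proofs are deferred to Appendix A.

## 2 DISTANCE-PROFILE REGULARIZER

Let $\mathcal D$ be the set of $D\in[\xi,1]^{\binom V2}$ such that $D^{1/p}$ is a metric, with $D(v,v)=0$. It is convex by Minkowski's inequality.

Draw a random set $A\subseteq V$ as follows. Choose $i\in\{1,\dots,\ell\}$ uniformly, and then include each vertex independently with probability $2^{-i}$. Let $D(v,A)=\min_{a\in A}D(v,a)$, with $D(v,\emptyset)=1$, and define
$$\psi_v(D)=\mathbb E_A\big[D(v,A)^\theta\big]\in[0,1].$$
For weights $w\ge0$ on pairs and a number $B>0$, the regularized cost is
$$F(D)=\sum_e w(e)f_e(D)+\frac{\varepsilon B}n\sum_v\big(1-\psi_v(D)\big),\qquad f_e(D)=D(e)-\frac\varepsilon2D(e)^{1-2\theta}\sum_{v\in e}\psi_v(D).\tag{1}$$
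Since $\xi^{-2\theta}\le3$, the regularizer hardly changes the cost of an edge:
$$(1-3\varepsilon)D(e)\le f_e(D)\le D(e).\tag{2}$$

For $D,D'\in\mathcal D$, the *drift* of a vertex $v$ is
$$\delta_v(D,D')=\Big(\mathbb E_A\,b_{v,A}^2\Big)^{1/2},\qquad b_{v,A}=\frac{|D(v,A)-D'(v,A)|}{D(v,A)+D'(v,A)},$$
where $b_{v,A}=0$ if $v\in A$. For $v\notin A$, we have $b_{v,A}=\tanh\big(\frac12|\ln D(v,A)-\ln D'(v,A)|\big)$. As $\tanh$ is increasing and subadditive on $[0,\infty)$, the drift satisfies the triangle inequality.

The function $F$ is strongly convex with respect to drift, where each vertex is weighted by the cost of its edges.

**Lemma 2.1.** *Let $\Gamma=\frac12(F(D)+F(D'))-F\big(\frac{D+D'}2\big)$. Then*
$$\Gamma\ge\frac{\varepsilon\theta}{32}\sum_v\delta_v(D,D')^2\Big(\frac Bn+\sum_{e\ni v}w(e)\big(D(e)+D'(e)\big)\Big).$$
*Moreover, $\Gamma\ge\frac{\varepsilon\theta\xi}{32}\,w(e)\big(\frac{D(e)-D'(e)}{D(e)+D'(e)}\big)^2$ for every pair $e$.*

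**Connection to Bourgain's Embedding** The numbers $D(v,A)^{1/p}$ are the coordinates of $v$ in the embedding of Bourgain (1985). They determine all distances up to a logarithmic factor. Thus a condition on single vertices prevents the distances between them from collapsing. Let
$$U(D,D')=\{v:\delta_v(D,D')>\tau\}.$$

**Lemma 2.2.** *If $u,v\notin U(D,D')$, then $D(u,v)\le(48\ell)^pD'(u,v)$.*

This suggests keeping a solution on $T=V\setminus U(D,D')$ and extending it to the other vertices. Assume that $T\ne\emptyset$, and let $d'=(D')^{1/p}$. Choose a uniform $r\in[1,2]$ and a uniformly random order of $T$. Let $\pi(v)$ be the first $a\in T$ with $d'(v,a)\le r\,d'(v,T)$. We define $\mathrm{Repair}(\sigma,D,D')$ to be the solution
$$\sigma'(v)=\sigma(\pi(v))\quad(p=1),\qquad\qquad\sigma'(v)=\mathbb E_\pi\,\sigma(\pi(v))\quad(p=2).$$
Each call uses fresh randomness. Let $C=(1296\,\ell H_n)^p$.

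**Lemma 2.3.** *The solution $\sigma'$ agrees with $\sigma$ outside $U(D,D')$. If $\sigma$ is random and $\mathbb E\rho_\sigma\le\Lambda D$, then $\mathbb E\rho_{\sigma'}\le C\Lambda D'$.*

## 3 CONSISTENT GRAPH PARTITIONING

A problem is given by nonempty compact families of solutions $\mathcal F^*\subseteq\mathcal F$, scaled so that $\rho_S\le1$ for all $S\in\mathcal F$. Fix $\kappa\in[1,n]$ such that $\sum_e\rho_S(e)\le\kappa n$ for all $S\in\mathcal F^*$. The choice $\kappa=n$ always works.

We have an offline algorithm $\mathcal A$ with ratio $\alpha\ge1$. Given weights $y\ge0$, it returns $\mathcal A(y)\in\mathcal F$ with
$$\langle y,\rho_{\mathcal A(y)}\rangle\le\alpha\min_{S\in\mathcal F^*}\langle y,\rho_S\rangle.$$
Usually $\mathcal F=\mathcal F^*$. Allowing a larger $\mathcal F$ covers bicriteria algorithms. We treat $\mathcal A$ as deterministic; if it is randomized, we fix its coins and assume that its calls succeed.

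For partitioning, take $p=1$, let $X=\mathbb R^k$ with the norm $\frac12\|\cdot\|_1$, and encode label $i$ by the unit vector $\boldsymbol e_i$. The cost is then the number of cut edges. The family $\mathcal F^*$ may be any set of labelings, such as the balanced ones.

At step $t=1,\dots,m$, an edge arrives. Let $G^{(t)}$ be the current graph and $\mathrm{OPT}^{(t)}=\min_{S\in\mathcal F^*}\langle G^{(t)},\rho_S\rangle$. We must output $\sigma^{(t)}$ so that

- $\sigma^{(t)}$ is nearly feasible and its cost is close to $\mathrm{OPT}^{(t)}$, and
- the *inconsistency* $\sum_{t=2}^m|\{v:\sigma^{(t)}(v)\ne\sigma^{(t-1)}(v)\}|$ is small.

The edge sequence is arbitrary, but it does not depend on the coins of the algorithm.

### 3.1 Algorithm

The algorithm keeps a budget $B$ and a convex set $\mathcal K\subseteq\mathcal D$ that only shrinks. It minimizes (1) over $\mathcal K$ with the weights
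$$w(e)=G^{(t)}(e)+\omega,\qquad\omega=\frac{\varepsilon B}{\kappa n}.$$

To obtain a solution from a minimizer $D$, it calls $\mathrm{Decompose}(D)$, which is described in Appendix A.4. With $\alpha'=(1+\varepsilon)\alpha$, this procedure returns one of the following.

- A distribution on $\mathcal F$ with $\mathbb E\rho_S\le\alpha'D$.
- Weights $y\ge0$ with $\langle y,D\rangle=1$ and $\langle y,\rho_{\mathcal A(y)}\rangle>(1+\varepsilon/2)\alpha$. Every $S\in\mathcal F^*$ then satisfies $\langle y,\rho_S\rangle\ge1+\varepsilon/2$.

The algorithm also keeps levels $j=0,\dots,\ell$. Each level stores a solution $\sigma_j$, and the minimizer $D_j$ and minimum value $\Psi_j$ from the time at which it was set. Level $0$ is a sample from $\mathcal F$, and each further level repairs the one before it. For a parameter $0<\eta\le\varepsilon$, let
$$M=\frac{16}{\varepsilon\theta\tau^2},\qquad K=4C,\qquad h_j=\frac{\eta B}{MK^{j+1}}.$$
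Level $j$ is rebuilt when the minimum value has grown by more than $h_j$.

**Algorithm 1: Consistent Partitioning**

*Procedure* Solve: let $D$ minimize $F$ over $\mathcal K$, with a fixed rule for ties, and let $\Psi=F(D)$.

*Procedure* Restart: repeat the following.

1. Call Solve. If $\Psi>B$, double $B$ and begin the next repetition.
2. If $\mathrm{Decompose}(D)$ returns weights $y$, add the constraint $\langle y,\cdot\rangle\ge1+\varepsilon/2$ to $\mathcal K$.
3. Otherwise, sample $S$ from the returned distribution, set $(\sigma_j,D_j,\Psi_j)\leftarrow(S,D,\Psi)$ for all $j$, and return.

*Main loop:* set $B\leftarrow N^{-3}$ and $\mathcal K\leftarrow\mathcal D$, and call Restart. For $t=1,\dots,m$:

1. Receive an edge and call Solve.
2. If $\Psi>B$ or $\Psi>\Psi_0+h_0$, call Restart.
3. Otherwise, if $\Psi>\Psi_j+h_j$ for some $j$, take the least such $j$. Let $\sigma=\mathrm{Repair}(\sigma_{j-1},D_{j-1},D)$, and set $(\sigma_i,D_i,\Psi_i)\leftarrow(\sigma,D,\Psi)$ for all $i\ge j$.
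4. Output $\sigma^{(t)}=\sigma_\ell$.

Only the solutions $\sigma_j$ are random. All other variables, and the times of all restarts and repairs, are determined by the edge sequence.

### 3.2 Theoretical Guarantees

We begin with the value of the convex program and the work needed for restarts.

**Lemma 3.1.** *At step $t$, we always have $\Psi\le\mathrm{OPT}^{(t)}+3\varepsilon B$ and $B\le3\max\{\mathrm{OPT}^{(t)},N^{-3}\}$. In total, the algorithm makes $\mathrm{poly}(N)$ calls to Solve and to $\mathcal A$.*

The next lemma bounds both the size and the cost of a repair by a linear function of the growth of $\Psi$.

**Lemma 3.2.** *Let $(D,\Psi)$ and $(D',\Psi')$ be the results of an earlier and a later call to Solve with the same $B$. Let $w$ be the weights at the earlier call, and let $g=\Psi'-\Psi$. Then $g\ge0$, the edges inserted between the calls satisfy $\sum_eD'(e)\le2g$, and*
$$\sum_v\frac{\delta_v(D,D')^2}{\tau^2}\Big(\frac Bn+\sum_{e\ni v}w(e)\big(D(e)+D'(e)\big)\Big)\le Mg.\tag{3}$$

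A chain of $j$ repairs can stretch an edge by a factor $C^j$. However, the $j$-th repair touches only an $O(\eta K^{-j})$ fraction of the budget, so the losses form a geometric series. Likewise, level $j$ is rebuilt $K$ times as often as level $j-1$, but changes $K$ times fewer vertices. This gives the main result.

**Theorem 3.3.** *Algorithm 1 has the following properties.*

1. *For every $t$, $\ \mathbb E\langle G^{(t)},\rho_{\sigma^{(t)}}\rangle\le(1+O(\varepsilon))\,\alpha\max\{\mathrm{OPT}^{(t)},N^{-3}\}$.*
2. *Every $\sigma^{(t)}$ agrees with some $S\in\mathcal F$ on all but $\eta n$ vertices. If $p=1$, it takes only values that $S$ takes.*
3. *The inconsistency is $O\big(\varepsilon^{-1}(\eta^{-1}+\log N)\,n\log^{4+2p}N\big)$.*

*Properties 2 and 3 hold for every outcome of the coins.*

For partitioning with $\eta=\varepsilon$, the inconsistency is $O(\varepsilon^{-2}n\log^7N)$, for any number of clusters and any family of feasible labelings. The term $N^{-3}$ matters only when the optimum is zero. If every cluster must have size $(1\pm\varepsilon)n/k$, we can take $\eta=\varepsilon/k$.

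Exhaustive search gives $\alpha=1$. With a polynomial-time $\mathcal A$, we inherit its ratio, such as $O(\log n)$ for minimum bisection (Räcke, 2008).

Hara and Yoshida (2026) ask for lower bounds on the trade-off between approximation and consistency. The next theorem shows that a factor $\varepsilon^{-1}\log n$ is unavoidable, and that randomization is essential. Call an algorithm *$\varepsilon$-accurate* if, at every step, both sides of its bipartition have at least $(1/2-\varepsilon)n$ vertices, and its expected cut is at most $1+\varepsilon$ times the minimum bisection whenever the latter is positive.

**Theorem 3.4.** *The following statements hold for infinitely many $n$, on streams of $\mathrm{poly}(n)$ edges.*

1. *For $1/n\le\varepsilon\le1/10$, every $\varepsilon$-accurate algorithm has expected inconsistency $\Omega(\varepsilon^{-1}n\log n)$ on some stream.*
2. *For $\varepsilon=10^{-5}$, every deterministic $\varepsilon$-accurate algorithm has inconsistency $n\cdot2^{\Omega(\sqrt{\log n})}$ on some stream.*

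## 4 CONSISTENT SPECTRAL CLUSTERING

Let $2\le k\le n$. Let $L^{(t)}$ be the Laplacian of $G^{(t)}$, and let $\lambda_i(L^{(t)})$ be its $i$-th smallest eigenvalue. Spectral clustering minimizes $\operatorname{tr}(W^\top L^{(t)}W)$ over $W\in\mathbb R^{V\times k}$ with $W^\top W=I_k$, and embeds each vertex by its row of $W$. This relaxes the problem of minimizing
$$\mathrm{RatioCut}(V_1,\dots,V_k)=\sum_{i=1}^k\frac{|\partial V_i|}{|V_i|}$$
over partitions into $k$ nonempty sets, where $\partial V_i$ is the set of edges leaving $V_i$. For $k=2$, this is the uniform sparsest cut problem. We treat both the relaxation and the discrete problem.

### 4.1 Algorithm

For the embedding, we run Algorithm 1 with $p=2$, the norm $\|\cdot\|_2/\sqrt2$ on $\mathbb R^k$, $\kappa=k$ and $\eta=\varepsilon^2$. The family $\mathcal F=\mathcal F^*$ consists of the matrices with orthonormal columns. The algorithm $\mathcal A$ is an eigendecomposition, so $\alpha=1$.

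For RatioCut, we use $p=1$, the norm $\frac12\|\cdot\|_1$, $\kappa=k$ and $\eta=\varepsilon^3/(500\,\alpha k\ell^4)$. A partition is encoded by $S(v)=\boldsymbol e_i/|V_i|$ for $v\in V_i$, so that its cost is half its RatioCut.

Repairs could empty a small cluster, and we guard against this as follows. An *epoch* is the period between two restarts. Consider independent copies of Algorithm 1, which are simulated only when needed. A copy *fails* in an epoch once some cluster of its output has fewer than $1-\varepsilon$ times as many vertices as in its sample $\sigma_0$. We output the partition of the first copy that has not yet failed in the current epoch.

### 4.2 Theoretical Guarantees

**Theorem 4.1.** *The embeddings $W^{(t)}$ satisfy*
$$\mathbb E\operatorname{tr}\big(W^{(t)\top}L^{(t)}W^{(t)}\big)\le(1+O(\varepsilon))\sum_{i=1}^k\lambda_i(L^{(t)})+O(N^{-3}).$$
*For each $t$, there is a random $S$ with $S^\top S=I_k$ and $\mathbb E\|W^{(t)}-S\|_F^2=O(\varepsilon k)$. The total number of row changes is $O(\varepsilon^{-3}n\log^9N)$.*

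Hara and Yoshida (2026) observe that consistent clustering algorithms do not apply to their embedding, because existing points move at every step. In Theorem 4.1, the entire evolution consists of near-linearly many deletions and insertions of single points. Any fully dynamic clustering algorithm can therefore be run on it.

For the discrete objective, we obtain an approximation with no relaxed constraint.

**Theorem 4.2.** *Given an $\alpha$-approximation algorithm for weighted RatioCut, the algorithm of Section 4.1 maintains a partition into $k$ nonempty sets. At every step, its expected RatioCut is at most $(1+O(\varepsilon))\alpha$ times the minimum, plus $O(\alpha N^{-3})$ if the minimum is zero. Its expected inconsistency is $O(\alpha k\,\varepsilon^{-4}n\log^{10}N)$.*

In particular, a $(1+\varepsilon)$-approximate sparsest cut can be maintained with polylogarithmically many label changes per vertex on average. The same holds for an $O(\sqrt{\log n})$-approximate one when $\mathcal A$ is the polynomial-time algorithm of Arora et al. (2009).

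## 5 CONCLUSIONS

Under edge insertions, near-linear inconsistency costs only a factor $1+\varepsilon$ in the quality of graph partitions and spectral embeddings. The results are theoretical: we assume exact solutions of the convex programs, have not optimized the exponents, and report no experiments.

The approximation guarantee holds in expectation at each step. It remains open whether it can hold at all steps simultaneously with the same inconsistency. It is also open whether the bound $2^{\Omega(\sqrt{\log n})}$ for deterministic algorithms is tight.

# Appendix

## A Proofs

### A.1 Proof of Lemma 2.1

*Proof.* Let $\varphi(x,y)=x^{1-2\theta}y^\theta$. Write two points of $[\xi,1]^2$ as $(\bar x(1\pm a),\bar y(1\pm b))$, and let $\mathrm{av}$ denote the average over the two signs. We have $\mathrm{av}\sqrt{1\pm z}\le1-z^2/8$ for $|z|\le1$. Hölder's inequality with weights $1-2\theta$ and $2\theta$ gives
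$$\mathrm{av}\,(1\pm a)^{1-2\theta}(1\pm b)^\theta\le\big(\mathrm{av}\sqrt{1\pm b}\big)^{2\theta}\le1-\theta b^2/4.$$
The same product equals $(1\pm a)^{1-3\theta}(1\pm b)^\theta(\sqrt{1\pm a})^{2\theta}$, so Hölder's inequality also bounds its average by $1-\theta a^2/4$. Since $\varphi(\bar x,\bar y)\ge\bar x\xi^\theta\ge\bar x/2$, we obtain
$$\varphi(\bar x,\bar y)-\mathrm{av}\,\varphi\big(\bar x(1\pm a),\bar y(1\pm b)\big)\ge\frac{\theta\bar x}8\max\{a^2,b^2\}.\tag{4}$$

The function $F(D)$ is an affine function minus
$$\sum_v\mathbb E_A\Big[\frac\varepsilon2\sum_{e\ni v}w(e)\,\varphi\big(D(e),D(v,A)\big)+\frac{\varepsilon B}n\,\varphi\big(1,D(v,A)\big)\Big].$$
The terms with $v\in A$ vanish. If $v\notin A$, then $D(v,A),D'(v,A)\in[\xi,1]$, and the midpoint $\bar D$ satisfies $\bar D(v,A)\ge\frac12(D(v,A)+D'(v,A))$. As $\varphi$ is increasing in $y$, (4) applies to every such term, with $|b|=b_{v,A}$.

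Summing the bounds with $b^2$ proves the first claim. For the second, keep only the terms of $e$ and one endpoint $v$, use the bound with $a^2$, and note that $\Pr[v\notin A]\ge1/2$. □

### A.2 Proof of Lemma 2.2

*Proof.* Let $d=D^{1/p}$, $d'=(D')^{1/p}$ and $r=d(u,v)\le1$. For $z\in\{u,v\}$, put $Y_z=\min\{d(z,A),r\}$ and $Y_z'=\min\{d'(z,A),r\}$.

For $0\le x<r/2$, the closed $d$-balls of radius $x$ around $u$ and $v$ are disjoint. Let $s$ be the size of the larger one, and choose $i\in\{1,\dots,\ell\}$ with $2^{i-1}\le s\le2^i$. Given this $i$, the set $A$ meets the larger ball with probability at least $1-\exp(-1/2)>1/3$. Independently, it misses the other ball with probability at least $1/4$. Hence exactly one of $Y_u,Y_v$ is at most $x$ with probability at least $1/(12\ell)$. Integrating over $x$ gives
$$\mathbb E|Y_u-Y_v|\ge\frac r{24\ell}.$$

The smaller of $d(z,A)$ and $d'(z,A)$ is at least $1-2b_{z,A}$ times the larger. Thus $|Y_z-Y_z'|\le2b_{z,A}r$, and $\mathbb E|Y_z-Y'_z|\le2\tau r$ by the Cauchy–Schwarz inequality. Also $|Y_u'-Y_v'|\le d'(u,v)$. Therefore
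$$d'(u,v)\ge\frac r{24\ell}-4\tau r\ge\frac r{48\ell}.\qquad\square$$

### A.3 Proof of Lemma 2.3

*Proof.* The first claim holds because $\pi$ fixes $T$. Following Calinescu et al. (2005), we show that
$$\mathbb E\,d'(\pi(u),\pi(v))\le27H_n\,d'(u,v).\tag{5}$$

Let $s=d'(u,v)$ and $R=\max\{d'(u,T),d'(v,T)\}$. We always have $d'(\pi(u),\pi(v))\le4R+s$, which proves (5) if $R\le2s$.

Suppose that $R>2s$, so that both distances to $T$ are at least $R/2$. For $a\in T$, put $x_a=d'(u,a)/d'(u,T)$ and $y_a=d'(v,a)/d'(v,T)$. If $x_a\le2$, then
$$d'(v,a)\le x_a\,d'(u,T)+s\le x_a\,d'(v,T)+3s.$$
By symmetry, $|x_a-y_a|\le6s/R$ whenever $\min\{x_a,y_a\}\le2$.

Rank the elements of $T$ by increasing $\min\{x_a,y_a\}$. Let $a$ be the first element in the random order for which this minimum is at most $r$. If $\pi(u)\ne\pi(v)$, then $r$ lies between $x_a$ and $y_a$, and $a$ precedes all elements of lower rank in the random order. For the element of rank $i$, this has probability at most $6s/(Ri)$. Hence $\Pr[\pi(u)\ne\pi(v)]\le6H_ns/R$. Multiplying by $4R+s\le4.5R$ proves (5).

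Now write $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. For fixed $a,b\in T$, Lemma 2.2 gives
$$\|\sigma(a)-\sigma(b)\|_{L^p}\le48\ell\,\Lambda^{1/p}d'(a,b).$$
For $p=1$ we condition on $\pi$, and for $p=2$ we use Minkowski's inequality. In both cases,
$$\|\sigma'(u)-\sigma'(v)\|_{L^p}\le48\ell\,\Lambda^{1/p}\,\mathbb E\,d'(\pi(u),\pi(v))\le(C\Lambda)^{1/p}d'(u,v).\qquad\square$$

### A.4 Proof of Lemma 3.1

*Proof.* Let $S^*\in\mathcal F^*$ be optimal at step $t$, and let $D^*=\max\{\rho_{S^*},\xi\}$. Then $D^*\in\mathcal D$. It satisfies every added constraint because $D^*\ge\rho_{S^*}$. By (2) and $B\ge N^{-3}$,
$$\Psi\le F(D^*)\le\mathrm{OPT}^{(t)}+\omega\kappa n+\xi(m+\omega n^2)+\varepsilon B\le\mathrm{OPT}^{(t)}+3\varepsilon B.$$
Thus $B$ is doubled only if $0.7B<\mathrm{OPT}^{(t)}$. Since the optimum is nondecreasing, the bound on $B$ follows. In particular, $B$ takes $O(\log N)$ values.

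The procedure $\mathrm{Decompose}(D)$ runs Hedge (Freund and Schapire, 1997), with the pairs as experts. For gains in $[0,1/\xi]$, its average regret after $I$ rounds is $O(\xi^{-1}\sqrt{\log n/I})$. In a round with distribution $q$, we set $y(e)=q(e)/D(e)$ and $S=\mathcal A(y)$, so that $\langle y,D\rangle=1$. If $\langle y,\rho_S\rangle>(1+\varepsilon/2)\alpha$, we return $y$. Otherwise, pair $e$ receives the gain $\rho_S(e)/D(e)$.

After $\mathrm{poly}(N)$ rounds, every pair has average gain at most $(1+\varepsilon/2)\alpha+\varepsilon/2\le\alpha'$. We then return the uniform distribution on the solutions of these rounds.

It remains to count the added constraints. Let $(D,\Psi)$ and $(D',\Psi')$ be the results of Solve just before and just after an addition. Some pair $e$ has $D'(e)\ge(1+\varepsilon/2)D(e)$. The midpoint of $D$ and $D'$ was feasible before the addition, so $\Gamma\le(\Psi'-\Psi)/2$. Since $w(e)\ge\omega$, the second claim of Lemma 2.1 gives $\Psi'-\Psi\ge B/\mathrm{poly}(N)$.

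For fixed $B$, the value $\Psi$ is nonnegative and nondecreasing, and constraints are added only when $\Psi\le B$. Hence there are $\mathrm{poly}(N)$ additions. □

### A.5 Proof of Lemma 3.2

*Proof.* Let $F$ be the objective at the earlier call. Both $D'$ and $(D+D')/2$ are feasible at that call. Summing over the edges inserted in between, we have
$$\Psi'=F(D')+\sum_ef_e(D')\ge\Psi+\sum_ef_e(D').$$
By (2), this gives $g\ge0$ and $\sum_eD'(e)\le2g$. It also gives $F(D')\le\Psi'$, so
$$\Gamma\le\frac{\Psi+\Psi'}2-\Psi=\frac g2.$$
Now (3) follows from Lemma 2.1 and the definition of $M$. □

### A.6 Proof of Theorem 3.3

*Proof.* Consider the end of step $t$. For the analysis, append a level $\ell+1$ that holds the current $D$ and $\Psi$. Let $t_j$ be the step at which level $j$ was set, with $t_{\ell+1}=t$. All levels were set with the current budget $B$.

No threshold is exceeded at the end of a step, so $\Psi_j-\Psi_{j-1}\le h_{j-1}$ for $1\le j\le\ell+1$. Put $U_j=U(D_{j-1},D_j)$. As $Mh_{j-1}=\eta BK^{-j}$, inequality (3) gives
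$$|U_j|\le\eta nK^{-j},\qquad\sum_{e:\,e\cap U_j\ne\emptyset}\big(G^{(t_{j-1})}(e)+\omega\big)\big(D_{j-1}(e)+D_j(e)\big)\le\eta BK^{-j}.\tag{6}$$
In particular $U_j\ne V$, so all repairs are defined. Also $U_{\ell+1}=\emptyset$. A repair with an empty set $U$ changes nothing. Hence $\sigma_j=\mathrm{Repair}(\sigma_{j-1},D_{j-1},D_j)$ for all $1\le j\le\ell+1$, including the levels that are copies, with $\sigma_{\ell+1}=\sigma^{(t)}$.

*Feasibility.* The output agrees with $\sigma_0\in\mathcal F$ outside $\bigcup_jU_j$, which has at most $\eta n$ elements. For $p=1$, repairs only copy values. This proves property 2.

*Approximation.* The vectors $D_j$ are not random, and $\mathbb E\rho_{\sigma_0}\le\alpha'D_0$. By Lemma 2.3,
$$\mathbb E\rho_{\sigma_j}\le\alpha'C^jD_j.\tag{7}$$

For $j\ge1$, say that level $j$ *touches* an edge of $G^{(t_j)}$ if the edge arrived after $t_{j-1}$ or has an endpoint in $U_j$. By (6) and Lemma 3.2, the sum of $D_j(e)$ over the touched edges is at most $2\eta BK^{-j}$.

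If $j$ is the last level that touches an edge, then the edge has the same cost in $\sigma^{(t)}$ as in $\sigma_j$. An edge that no level touches belongs to $G^{(t_0)}$, and has the same cost as in $\sigma_0$. Using (2), (7) and $K=4C$, we get
$$\mathbb E\langle G^{(t)},\rho_{\sigma^{(t)}}\rangle\le\alpha'\langle G^{(t_0)},D_0\rangle+\sum_{j\ge1}\alpha'C^j\cdot2\eta BK^{-j}\le\alpha'\Big(\frac{\Psi_0}{1-3\varepsilon}+\eta B\Big).$$
Property 1 now follows from Lemma 3.1 and $\eta\le\varepsilon$.

*Inconsistency.* Fix a value of $B$. The values of $\Psi$ stored with this budget are nondecreasing and lie in $[0,B]$. Hence at most $1+B/h_0=1+MK/\eta$ restarts end with this budget. Each changes at most $n$ vertices.

Similarly, at most $B/h_j=MK^{j+1}/\eta$ repairs have least index $j$. By (6), the output before such a repair differs from $\sigma_{j-1}$ on at most $\sum_{i\ge j}\eta nK^{-i}\le2\eta nK^{-j}$ vertices. The output after it differs from $\sigma_{j-1}$ on at most $\eta nK^{-j}$ vertices. These repairs therefore cause at most $3MKn$ changes in total.

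Summing over the $\ell$ levels and the $O(\log N)$ budgets gives $O\big(MK(\eta^{-1}+\ell)\,n\log N\big)$ changes. Since $MK=O(\varepsilon^{-1}\log^{3+2p}N)$, this proves property 3. □

### A.7 Proof of Theorem 3.4

*Proof of part 1.* We alternate between two optima, as Woodruff and Zhou (2026) do for low-rank approximation. Split $V$ into four equal groups, and connect each group by a path whose edges have multiplicity $3n^2$. Put $x$ edges between groups 1 and 2, and $x$ between groups 3 and 4. Put $y$ edges between groups 1 and 3, and $y$ between groups 2 and 4.

The nearly balanced bipartitions that split no group cost $2x$, $2y$ and $2x+2y$. All others cost at least $3n^2$.

Start with $x=y=n$. Repeatedly raise the smaller number to $\lceil(1+4\varepsilon)\max\{x,y\}\rceil$, as long as this is at most $n^2$. There are $\Omega(\varepsilon^{-1}\log n)$ rounds. After each round, every nonoptimal, nearly balanced bipartition costs at least $1+4\varepsilon$ times the optimum. So the output is optimal with probability at least $3/4$. Consecutive optima differ in $n/2$ labels, and thus each round after the first costs at least $n/4$ changes in expectation. □

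*Proof of part 2.* For large $Q$, choose unit vectors $a_1,\dots,a_Q\in\mathbb R^q$ with $q=O(\log Q)$ and $|\langle a_i,a_j\rangle|\le0.1$ for $i\ne j$. Random vectors have this property with positive probability. The hyperplanes $a_i^\perp$ divide $\mathbb R^q$ into at most $Q^q$ cells.

Let $\mu(c)$ be the standard Gaussian measure of a cell $c$. For a facet between two cells, let $\nu$ be its measure under the standard Gaussian distribution on its hyperplane. The facets in each hyperplane have total measure one.

Put $R=Q^{3q}$. Represent each cell $c$ by $\lceil R\mu(c)\rceil$ vertices, connected by a path whose edges have multiplicity $2R$. For each facet, join its two cells by $\lceil R\nu\rceil$ edges. Then $n=(1+o(1))R$, so $Q=2^{\Omega(\sqrt{\log n})}$. By central symmetry, each hyperplane defines an exact bisection, of cost $(1+o(1))R$.

After inserting this graph, the adversary repeatedly doubles all edges of one hyperplane. While some hyperplane is undoubled, the output costs at most $(1+2\varepsilon)R$, and so it splits no cell. It therefore defines a function $f:\mathbb R^q\to\{\pm1\}$ with Gaussian mean $|\mathbb Ef|\le3\varepsilon$.

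Let $P_i$ be the measure of the facets in $a_i^\perp$ across which $f$ changes. Then $P:=\sum_iP_i\le1+2\varepsilon$, and $P_i\le1/2+\varepsilon$ if hyperplane $i$ is doubled.

We show that one hyperplane carries most of the cut. Let $Z,Z'$ be independent standard Gaussian vectors, and let $Z_\phi=Z\cos\phi+Z'\sin\phi$. For $\phi\le\pi$, this curve crosses $a_i^\perp$ during $[0,\phi]$ with probability $\phi/\pi$. Given the crossing time, the crossing point is standard Gaussian in $a_i^\perp$. This gives the bound of Ledoux (1994):
$$\Pr[f(Z)\ne f(Z_\phi)]\le P\phi/\pi.$$

Let $b=\mathbb E[f(Z)Z]$, $s=0.01$ and $\phi=\pi/2-s$. The Hermite expansion of $f$ yields
$$\frac{2s}\pi-2\varepsilon\le\mathbb E\,f(Z)f(Z_\phi)\le9\varepsilon^2+s\|b\|_2^2+s^2,$$
so $\|b\|_2^2\ge0.95\cdot2/\pi$.

Gaussian integration by parts gives $b=\sqrt{2/\pi}\sum_i\beta_ia_i$ with $|\beta_i|\le P_i$. Thus
$$0.95\le P\max_i|\beta_i|+0.1P^2,$$
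and $|\beta_i|\ge0.8$ for some $i$. This hyperplane must be undoubled, and the adversary doubles it.

Let $f'$ be the output after the doubling, with vector $b'$. Its dominant hyperplane is different from $i$. Hence $|\langle b,a_i\rangle|\ge0.75\sqrt{2/\pi}$ and $|\langle b',a_i\rangle|\le0.35\sqrt{2/\pi}$. By the Cauchy–Schwarz inequality,
$$4\Pr[f(Z)\ne f'(Z)]\ge\langle b-b',a_i\rangle^2\ge0.1.$$
So $\Omega(n)$ labels change. The adversary can repeat this $Q-1$ times. □

### A.8 Proof of Theorem 4.1

*Proof.* If $S$ has orthonormal columns, then $\|S(u)-S(v)\|_2^2\le2$ and $\sum_{\{u,v\}}\|S(u)-S(v)\|_2^2\le kn$. So the assumptions of Section 3 hold. The cost of $W$ is $\frac12\operatorname{tr}(W^\top L^{(t)}W)$, and Theorem 3.3 gives the first and last claims.

For the second claim, take $S=\sigma_0$ and use the notation of Appendix A.6. For $u\in U_j$ and $v\notin U_j$, we have $\sigma_j(v)=\sigma_{j-1}(v)$, and so
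$$\|\sigma_j(u)-\sigma_{j-1}(u)\|^2\le2\rho_{\sigma_j}(u,v)+2\rho_{\sigma_{j-1}}(u,v).$$
Average over the at least $n/2$ choices of $v$, and sum over $u$. By (6) and (7),
$$\mathbb E\sum_u\|\sigma_j(u)-\sigma_{j-1}(u)\|^2\le\frac4n\,\alpha'C^j\,\frac{\eta BK^{-j}}\omega=4\alpha'\,4^{-j}\varepsilon k.$$
Summing over $j$ with Minkowski's inequality gives $\mathbb E\|W^{(t)}-S\|_F^2=O(\varepsilon k)$. □

### A.9 Proof of Theorem 4.2

*Proof.* The encoding satisfies $\rho_S\le1$ and $\sum_e\rho_S(e)=(k-1)n/2$, so Theorem 3.3 applies to each copy. We first show that a copy fails in a given epoch with probability at most $\varepsilon$.

Let $Z$ be the set of vertices whose drift exceeds $\tau/\ell$ in at least one repair of the epoch. This set is not random. Vertices outside $Z$ keep their value in $S=\sigma_0$ throughout the epoch.

The epoch has at most $h_0/h_j=K^j$ repairs with least index $j$, and each has $Mg\le\eta BK^{-j}$ in Lemma 3.2. So the values $Mg$ of all its repairs sum to at most $\ell\eta B$. By (3),
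$$|Z|\le\ell^3\eta n\le\varepsilon n/2.$$

For $v\in Z$, consider the first repair in which its drift exceeds $\tau/\ell$, and let $D_{j-1}$ be the old vector of that repair. This vector is linked to $D_0$ by at most $\ell$ earlier repairs of the epoch. By the triangle inequality, $\delta_v(D_0,D_{j-1})\le\tau$, and the same holds for every $u\notin Z$. Lemma 2.2 then gives $D_0(u,v)\le48\ell\,D_{j-1}(u,v)$. Summing (3) over the repairs, we get
$$\omega\sum_{v\in Z,\,u\notin Z}D_0(u,v)\le48\ell^4\eta B,\qquad\text{and hence}\qquad\mathbb E\sum_{v\in Z,\,u\notin Z}\rho_S(u,v)\le\frac{48\alpha'\ell^4\eta kn}\varepsilon\le\frac{\varepsilon^2n}8.$$

If the copy fails, then some cluster $V_i$ of $S$ has $|V_i\cap Z|>\varepsilon|V_i|$. This forces $|V_i|<n/2$, so at least $n/4$ vertices lie outside $V_i\cup Z$. In that case,
$$\sum_{v\in Z,\,u\notin Z}\rho_S(u,v)\ge\varepsilon|V_i|\cdot\frac n4\cdot\frac1{2|V_i|}=\frac{\varepsilon n}8.$$
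By Markov's inequality, the copy fails with probability at most $\varepsilon$.

A copy with output clusters $V_i'$ has cost $\frac12\sum_i|\partial V_i'|/|V_i|$. If it has not failed, its clusters are nonempty and its RatioCut is at most $2/(1-\varepsilon)$ times this cost. Copy $r$ is used only if the first $r-1$ copies fail in the epoch. This event has probability at most $\varepsilon^{r-1}$ and is independent of copy $r$. The expected RatioCut is therefore at most $2/(1-\varepsilon)^2$ times the bound in property 1 of Theorem 3.3. A positive optimal cost is at least $1/n$, so the approximation claim follows.

The bound on the number of changes at each step in Appendix A.6 is the same for all copies. Switching copies adds at most $n$ changes, and the expected number of switches in an epoch is less than one. Hence the expected inconsistency satisfies property 3 of Theorem 3.3. For our choice of $\eta$, this is $O(\alpha k\,\varepsilon^{-4}n\log^{10}N)$. □
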